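# Classifying Semantics-Guided Verification Problems by Their Recursion Skeletons

Claude

*Autonomous unpublished manuscript*

In Semantics-Guided Synthesis (SemGuS), the user supplies the semantics of a language along with its grammar. Murphy, Johnson, Reps, and D'Antoni proved that verifying a candidate program in their extension SemGuS$^\mu$ is equivalent to validity in the fixed-point logic μCLP. They also gave sufficient conditions under which weaker logics are enough. Their results leave a question open: *what is the weakest logic into which a given kind of verification problem can be encoded?*

We study this question for every *skeleton*, the graph that remains of a verification problem when its background constraints are erased. Over linear integer arithmetic, we give necessary and sufficient conditions for the problems with a given skeleton to reduce to (*i*) SMT, (*ii*) satisfiability of Constrained Horn Clauses, (*iii*) verification in the original SemGuS framework, and (*iv*) any given level of the μCLP alternation hierarchy. The conditions can be checked in polynomial time, and the lower bounds hold against all computable many-one reductions. The encodings for (*iv*) take polynomial time. They work over every background structure of finite signature in which some first-order induction needs more than $\omega$ steps. We also determine exactly which lower bounds in (*iv*) hold over all computable structures of this kind. For this purpose we construct a structure with a decidable theory on which Horn clauses always converge in finitely many steps, yet μCLP is as hard as over the integers.

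## 1 INTRODUCTION

A synthesizer must be able to check the programs it proposes. In SemGuS [2], the semantics of the language is part of the input, so the checker cannot rely on proof rules written for one language. Murphy et al. [1] solve this problem by translating verification into μCLP [3], a first-order logic with nested least and greatest fixed-points. Their main result is that verification for SemGuS$^\mu$ and validity of μCLP queries reduce to each other [1, Thms. 4.7 and 4.8]. They complement it with three special cases: non-recursive problems need only SMT, certain problems need only Constrained Horn Clauses (CHCs), and problems in the original SemGuS framework need at most one alternation [1, Thms. 4.3, 4.5, and 4.9].

The equivalence compares the two formalisms as wholes. Its forward direction keeps every alternation that the user wrote, and its converse does not say which semantic definitions are hard. We therefore ask *which features of a recursive definition force a verifier to use a stronger logic.*

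We group verification problems by their skeletons. A skeleton records the calls between relations, the connectives and quantifiers above those calls, and the nesting of fixed-points. Over the integers, the alternation that a skeleton requires is determined by one pattern of nested loops, which we call a *tower*. Towers adapt the patterns that Facchini, Murlak, and Skrzypczak [4] found for game automata on infinite trees. Over other background structures, a tower need not cause hardness, and we identify the towers that always do.

*Contributions.* We strengthen both directions of the equivalence in [1].

- We give a polynomial-time encoding into μCLP whose alternation depends only on the towers of the skeleton. It applies over every *transfinite* structure, meaning that some induction needs more than $\omega$ steps. Examples are the integers, the reals, and lists (§4.1).
- Over the integers, we prove that this encoding reaches the lowest possible level for every skeleton. We also characterize the skeletons that reduce to SMT, to CHCs, and to the original SemGuS (§4.2).
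- We characterize the skeletons that remain hard for a given level over every computable transfinite structure (§4.3).

Optimality here is a worst-case statement about all problems with one skeleton. An individual problem may be easier because of its particular constraints. The results are theoretical, and we report no implementation.

§2 gives examples and §3 gives definitions. §5 compares our results with earlier work, and §6 concludes. Appendix A contains the proofs.

## 2 OVERVIEW

The examples below are variants of the robot of [1, §2.3], which must reach a moving target infinitely often. All have the same nesting of fixed-points, but they require different logics.

### 2.1 AngelicRobot: Greatest Fixed-Points Suffice

Let $z$ contain the robot's position, its remaining program, and the target. Treating movement as a constraint, we obtain a query of the form

$$
\begin{aligned}
B(z)&=_\nu \mathit{at}(z)\wedge\forall z'.\,(\mathit{retarget}(z,z')\Rightarrow R(z')),\\
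R(z)&=_\mu B(z)\vee\exists z'.\,(\mathit{move}(z,z')\wedge R(z')).
\end{aligned}
$$

The inner recursion passes through no universal quantifier, so it converges within $\omega$ steps for every value of $B$. We may therefore replace the call $R(z')$ in the first equation by $\exists k.\,R'(k,z')$, where

$$R'(k,z)=_\nu k>0\wedge\bigl(B(z)\vee\exists z'.\,(\mathit{move}(z,z')\wedge R'(k-1,z'))\bigr).$$

The result is equivalent and has only greatest fixed-points.

### 2.2 DemonicRobot: Alternation Is Necessary

Now let an adversary resolve the robot's movement:

$$R(z)=_\mu B(z)\vee\forall z'.\,(\mathit{move}(z,z')\Rightarrow R(z')).$$

The inner recursion contains a universal quantifier. It also contains a disjunction whose two branches both stay in the outer recursion. These features form a tower of height two. By Theorem 4.4, every integer query with a $\nu$-block followed by a $\mu$-block reduces to a query with this skeleton.

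Suppose we replace the disjunction by a test that calls $B$ when $\mathit{at}(z)$ holds and moves otherwise. The tower of height two disappears, and the same theorem shows that *least* fixed-points now suffice.

### 2.3 Beyond the Integers

The hardness of DemonicRobot depends on being able to count inside its recursion. In §4.3 we construct a structure over which DemonicRobot is decidable, although μCLP is as hard there as over the integers. AngelicRobot has both quantifiers in one recursion, and it is undecidable over every transfinite structure. Changing the background structure can thus reverse the order of difficulty of two skeletons.

## 3 QUERIES AND SKELETONS

This section defines background structures (§3.1), queries (§3.2), and skeletons (§3.3). Throughout, $A\le B$ denotes computable many-one reducibility.

### 3.1 Background Structures

We interpret the background theory in a fixed many-sorted structure $M$ of finite signature. We assume a Boolean sort with named truth values, and a constant of every sort. A *constraint* is a first-order formula over $M$. Terms may use if-then-else with a constraint as the condition. We write $\mathbb Z$ for the structure of linear integer arithmetic.

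The structure $M$ is *computable* if its sorts are decidable subsets of $\mathbb N$ and its functions and relations are computable. It is *transfinite* if, for some system of least fixed-point equations over $M$, the union of the finite approximants is not a fixed-point. The system

$$X(x)=_\mu x\le 0\vee X(x-1);\qquad Y=_\mu\forall x.\,X(x)$$

shows that the integers, rationals, and reals are transfinite. Structural induction gives the same conclusion for lists and trees.

### 3.2 Verification Problems as μCLP Queries

A *system* is a sequence of equations $X(\bar x)=_\mu\varphi$ or $X(\bar x)=_\nu\varphi$, with the first equation outermost. Occurrences of predicate variables are *calls*, and all calls are positive. A *query* is a system together with a closed goal whose calls are positive.

For $n\ge1$, a system is $\Sigma_n$ if it consists of $n$ alternating, possibly empty blocks, starting with a $\mu$-block. It is $\Pi_n$ if it starts with a $\nu$-block instead. We write $\Sigma_n(M)$ and $\Pi_n(M)$ for the corresponding validity problems. Thus $\Sigma_1$ has only least fixed-points, and $\Pi_1$ has only greatest fixed-points.

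By [1, Thm. 4.7], a SemGuS$^\mu$ problem and a candidate solution determine a query that is valid exactly when the candidate is correct. The construction in [1, Thm. 4.8] produces every query in this way, using one semantic relation per equation. We therefore identify verification problems with queries. Program terms are removed by reification [1, Thm. 5.3]. If the rules construct new terms, their data type must instead be counted as part of $M$.

### 3.3 Skeletons and Games

*Definition 3.1 (Skeleton, instance).* A *skeleton* $H$ is a finite directed multigraph whose vertices are all reachable from a root. Each vertex has a *priority* in $\mathbb N$ and a *kind* in $\{\vee,\wedge,\exists,\forall,\mathsf{ite}\}$. A quantifier vertex has one outgoing edge, and an $\mathsf{ite}$-vertex has two.

An *instance* of $H$ over $M$ has a tuple $\bar x$ of variables and, for each vertex $v$, an equation

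$$X_v(\bar x)=\mathit{win}_v(\bar x)\vee(\neg\mathit{lose}_v(\bar x)\wedge\mathit{body}_v).$$

Writing $X_e$ for the predicate at the target of an outgoing edge $e$, the body is as follows.

| Kind | Body |
|---|---|
| $\vee$ | $\bigvee_e\,(g_e\wedge X_e(\bar t_e))$ |
| $\wedge$ | $\bigwedge_e\,(g_e\Rightarrow X_e(\bar t_e))$ |
| $\exists$ | $\exists\bar x'.\,(\tau(\bar x,\bar x')\wedge X_e(\bar x'))$ |
| $\forall$ | $\forall\bar x'.\,(\tau(\bar x,\bar x')\Rightarrow X_e(\bar x'))$ |
| $\mathsf{ite}$ | $(g\wedge X_{e_1}(\bar t_{e_1}))\vee(\neg g\wedge X_{e_2}(\bar t_{e_2}))$ |

The constraints $\mathit{win}_v,\mathit{lose}_v,g_e,g,\tau$ and the terms $\bar t_e$ are arbitrary. Equations are ordered by increasing priority, with $\nu$ for even priorities and $\mu$ for odd ones. The goal is $X_{\mathit{root}}(\bar c)$ for closed terms $\bar c$. We write $\mathrm{Ver}_M(H)$ for the validity problem of instances of $H$ over $M$.

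Every query can be put in this form in polynomial time. Take negation normal form, name each subformula that contains a call, and pad the argument lists. New predicates inherit the priority of the enclosing equation. Those that come from the goal lie on no cycle, so their priorities are irrelevant.

An instance defines a game on positions $(v,\bar a)$. *Verifier* wins at once if $\mathit{win}_v(\bar a)$ holds. Otherwise, *Refuter* wins at once if $\mathit{lose}_v(\bar a)$ holds. If neither holds, play follows an enabled call in the body. Verifier owns the $\vee$- and $\exists$-vertices, Refuter owns the $\wedge$- and $\forall$-vertices, and moves at $\mathsf{ite}$-vertices are forced. A player who cannot move loses. Verifier wins an infinite play if the least priority seen infinitely often is even.

We use two standard facts, both valid for infinite structures [5, 6, 7]. First, $X_v(\bar a)$ holds exactly when Verifier wins from $(v,\bar a)$. Second, parity games are determined, and each player has one positional strategy that wins from all of that player's winning positions.

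The *dual* of an instance exchanges the players and adds one to every priority. It has the opposite truth value.

## 4 CLASSIFYING VERIFICATION PROBLEMS

We first give the encoding (§4.1), then show that it is optimal over the integers (§4.2), and finally vary the background structure (§4.3).

### 4.1 Encoding Verification Problems with Fewer Alternations

*Definition 4.1 (Loop, fork, feed).* A *loop* is a set of vertices that induces a strongly connected subgraph with at least one edge. Its *winner* is Verifier if its least priority is even, and Refuter otherwise.

A vertex of a loop $C$ *forks in* $C$ if it is a quantifier vertex, or a $\vee$- or $\wedge$-vertex with at least two edges into $C$.

A loop $B\subseteq C$ *feeds* $C$, written $B\lhd C$, if the two loops have different winners and $B$ contains a vertex that is owned by the winner of $C$ and forks in $C$.

*Definition 4.2 (Active, tower).* A loop is *active* if it contains a quantifier vertex of its winner, or if some loop feeds it. A *tower of height* $n\ge1$ is a sequence $C_1\lhd\cdots\lhd C_n$ in which $C_1$ is active. It is a *Verifier tower* or a *Refuter tower* according to the winner of $C_n$.

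**Theorem 4.3 (Towers bound alternation).** *Fix a transfinite structure $M$, and let $n\ge1$. An instance whose skeleton has no Verifier tower of height $n$ can be translated in polynomial time into an equivalent $\Sigma_n$ query over $M$. The same holds for Refuter towers and $\Pi_n$ queries.*

The saving over the encoding of [1] is unbounded. For example, a skeleton built only from $\forall$- and $\mathsf{ite}$-vertices has no Verifier tower, so it needs one block however deeply its fixed-points alternate. Skeletons arising from the original SemGuS have no towers at all. Over transfinite structures they therefore need no alternation, whereas [1, Thm. 4.9] allows one.

### 4.2 Exact Conditions for SMT, CHCs, SemGuS, and μCLP over the Integers

Our main theorem replaces the sufficient conditions of [1] by equivalences.

**Theorem 4.4 (Exact classification over the integers).** *For every skeleton $H$ and every $n\ge1$, the problem $\mathrm{Ver}_{\mathbb Z}(H)$ reduces to the problem on the left if and only if the condition on the right holds.*

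| | Target problem over $\mathbb Z$ | Condition on $H$ |
|---|---|---|
| (i) | First-order validity (SMT) | There is no loop. |
| (ii) | CHC satisfiability | Verifier wins every loop, and no $\exists$-vertex can reach a loop. |
| (iii) | Verification in the original SemGuS | There is no tower. |
| (iv) | $\Sigma_n(\mathbb Z)$ | There is no Verifier tower of height $n$. |
| (iv′) | $\Pi_n(\mathbb Z)$ | There is no Refuter tower of height $n$. |

*Moreover, a Verifier tower of height $n$ gives $\Pi_n(\mathbb Z)\le\mathrm{Ver}_{\mathbb Z}(H)$, and a Refuter tower of height $n$ gives $\Sigma_n(\mathbb Z)\le\mathrm{Ver}_{\mathbb Z}(H)$. In these two reductions the equations are fixed, and only the constants in the goal depend on the input.*

The last part refines [1, Thm. 4.8], which builds a new semantics for each query. At each level, one semantics suffices, and it may have any skeleton that contains the relevant tower.

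### 4.3 Lower Bounds for All Transfinite Structures

Over an arbitrary structure, terms may be unable to update a counter. The players can still count if one proposes the next value and the other can dispute it. The next definition identifies the loops that allow this.

*Definition 4.5 (Robust tower).* A loop is *mixed* if it contains both an $\exists$-vertex and a $\forall$-vertex. A vertex is *wild* if it can reach a mixed loop. A loop is *powered* if it contains

- a quantifier vertex of one player, and
- a vertex of the other player that is a quantifier vertex or has at least two edges to wild vertices.

A loop is *robustly active* if it is powered and contains a quantifier vertex of its winner, or if a powered loop feeds it. A tower is *robust* if its first loop is robustly active.

**Theorem 4.6 (Robust towers are always hard).** *Let $M$ be transfinite. If $H$ has a robust Verifier tower of height $n$, then $\Pi_n(\mathbb Z)\le\mathrm{Ver}_M(H)$. If $M$ is also computable, then $\mathrm{Ver}_M(H)\not\le\Sigma_n(M)$. The dual statements hold for Refuter towers.*

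A single structure shows that robustness cannot be weakened for any skeleton.

**Theorem 4.7 (Only robust towers are always hard).** *There is a computable transfinite structure $\mathcal W$ with a decidable first-order theory such that, for all $H$ and $n\ge1$:*

1. *every set of Horn clauses over $\mathcal W$ reaches its least solution in finitely many steps;*
2. *$\mathrm{Ver}_{\mathcal W}(H)$ reduces to first-order validity over $\mathcal W$ if and only if $H$ has no mixed loop;*
3. *$\mathrm{Ver}_{\mathcal W}(H)\le\Sigma_n(\mathcal W)$ if and only if $H$ has no robust Verifier tower of height $n$, and dually for $\Pi_n$.*

The four theorems immediately give the following.

**Corollary 4.8 (Best and worst structures).** *The reduction $\mathrm{Ver}_M(H)\le\Sigma_n(M)$ exists for* every *computable transfinite $M$ if and only if $H$ has no Verifier tower of height $n$. It exists for* some *such $M$ if and only if $H$ has no robust Verifier tower of height $n$.*

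**Proposition 4.9 (The conditions are easy to check).** *All conditions on $H$ in Theorems 4.3, 4.4, 4.6, and 4.7 are decidable in polynomial time.*

## 5 RELATED WORK

*SemGuS Verification.* Murphy et al. [1] introduced SemGuS$^\mu$ and proved the equivalence on which we build. Their separations concern the form of the generated queries, whereas ours exclude every computable many-one reduction. Kim [8] proved that synthesis for a fixed imperative language is $\Sigma^0_3$-complete. Tsukada [9] compared the computability of branching-time verification with that of Horn-clause extensions and fixed-point arithmetic. These works classify whole formalisms, while we classify each skeleton.

*Index Problems.* The closest work in technique is that of Facchini, Murlak, and Skrzypczak [4], which extends work of Niwiński and Walukiewicz [10]. They compute the alternating index of a game automaton from its branching components, and prove lower bounds using patterns called edelweisses. Towers adapt those patterns, and Lemma A.4 adapts their treatment of non-branching components. Parts (iv) and (iv′) of Theorem 4.4 are thus a first-order, effective counterpart of their theorem. A tree automaton reads its game from the input, whereas an instance must generate its game using the background theory. This difference gives rise to robust towers and the structure $\mathcal W$, which have no counterpart for automata.

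*Removing Least Fixed-Points.* The counter in §2.1 is a standard device. Kobayashi et al. [11] use counters in a transformation that is sound but incomplete in general. The transformations of Unno et al. [3] and of Kura and Unno [12] are complete, but they introduce unknown well-founded or parity relations. Their output is a second-order constraint problem, so our lower bounds do not apply to it. The collapse of fairness conditions to termination when only one player makes choices is classical [13].

*Inductive Definability.* Strictness of the alternation hierarchy over arithmetic is due to Lubarsky [14]; see also Bradfield [15]. Obtaining arithmetic from the stages of an induction is due to Moschovakis [16] and McColm [17]. Lemmas A.1 and A.2 restate these known ideas in the form we need. Kolaitis [18] used game trees to separate stratified logic programs from fixed-point logic. Our structure $\mathcal W$, built by the usual extension-axiom method, separates them in a different way: its Horn inductions are all bounded, while its general inductions interpret arithmetic.

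## 6 CONCLUSION

Over the integers, a polynomial-time inspection of a skeleton determines whether its verification problems reduce to SMT, to CHCs, to the original SemGuS, or to a given level of μCLP. The μCLP encodings remain correct over all transfinite structures. Robust towers identify the lower bounds shared by all the computable ones. For a particular structure other than $\mathbb Z$ or $\mathcal W$, these upper and lower bounds may differ, and the exact level then depends on that structure.

## A PROOFS OF THEOREMS

### A.1 Definability and Arithmetic

A system with positive free predicate variables, called *parameters*, defines a monotone operator. We call the operator $\Sigma_n$ or $\Pi_n$ if the system is. The following closure properties add only linear size.

- Both classes contain the positive first-order operators. For $n\ge2$, both contain $\Sigma_{n-1}$ and $\Pi_{n-1}$.
- Both classes are closed under composition. Take the blockwise union of the two systems. A play passes from the calling system to the called system at most once, so the union has the intended meaning.
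- $\Sigma_n$ is closed under least fixed-points, and $\Pi_n$ under greatest fixed-points. Put the new equations at the front of the outermost block.

**Lemma A.1 (Arithmetic in transfinite structures).** *If $M$ is transfinite, there is a surjection $\mathrm{num}$ from the tuples of some fixed type onto $\mathbb N$ with the following property. The preimage of every computable relation is both $\Sigma_1$- and $\Pi_1$-definable, effectively from a machine deciding the relation.*

*Proof.* Using Boolean tags and padding, merge a system witnessing transfiniteness into one equation $X(x)=_\mu\varphi$, where $x$ is a tuple. Put $X^\alpha=\varphi(\bigcup_{\beta<\alpha}X^\beta)$. Let $|x|$ be the least $\alpha$ with $x\in X^\alpha$, or $\infty$ if there is none. By assumption, every ordinal up to and including $\omega$ is a value of $|x|$.

The Stage Comparison Theorem [16, Thm. 2A.2] states that the relations

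$$x\preceq y\iff |x|<\infty\text{ and }|x|\le|y|,\qquad x\prec y\iff|x|<|y|$$

are defined by positive first-order inductions built from $\varphi$. Hence they are $\Sigma_1$, and so are

$$
\begin{aligned}
\mathit{Zero}(x)&:=\forall y.\;x\preceq y,\\
\mathit{Succ}(y,x)&:=y\prec x\wedge\forall w.\,(w\preceq y\vee x\preceq w),\\
\mathit{Omega}(z)&:=z\preceq z\wedge(\exists x.\;x\prec z)\wedge{}\\
&\qquad\forall x.\Bigl(z\preceq x\vee\bigl((\exists y.\;x\prec y\wedge y\prec z)\wedge(\mathit{Zero}(x)\vee\exists y.\,\mathit{Succ}(y,x))\bigr)\Bigr).
\end{aligned}
$$

These formulas say that $|x|=0$, that $|x|=|y|+1<\infty$, and that $|z|=\omega$. Consequently, both "$|x|$ is finite" and its negation are $\Sigma_1$. They are defined by $\exists z.(\mathit{Omega}(z)\wedge x\prec z)$ and $\exists z.(\mathit{Omega}(z)\wedge z\preceq x)$, respectively.

Let $\mathrm{num}(x)=|x|$ when $|x|$ is finite, and let $\mathrm{num}(x)=0$ otherwise. Given a counter machine deciding a relation, first replace each input of non-finite stage by a tuple of stage zero. Then simulate the machine by Horn clauses that use $\mathit{Zero}$ and $\mathit{Succ}$ positively. This makes the preimage $\Sigma_1$. The same argument applies to its complement, and dualizing that definition makes the preimage $\Pi_1$. □

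A system over a transfinite structure may therefore use variables over $\mathbb N$ and computable relations without leaving its class. In particular,

$$\Sigma_n(A)\le\Sigma_n(M)\quad\text{and}\quad\Pi_n(A)\le\Pi_n(M)\qquad\text{for computable }A\text{ and transfinite }M.\tag{1}$$

Likewise, *true arithmetic* $\mathrm{TA}$, the first-order theory of $(\mathbb N,+,\times)$, reduces to both $\Sigma_1(\mathbb Z)$ and $\Pi_1(\mathbb Z)$.

**Lemma A.2 (Strictness [14, 15]).** *Neither of $\Sigma_n(\mathbb Z)$ and $\Pi_n(\mathbb Z)$ reduces to the other.*

*Proof.* Linear integer arithmetic is decidable. The disjoint union of the games of all $\Sigma_n$ queries is therefore a computable game with priorities in $[1,n]$. Its winning region is $\Sigma_n$-definable by Lemma A.1. To define it, use one quantifier vertex for each owner and priority, and select among them with tests of priority $n$. Thus every set reducible to $\Sigma_n(\mathbb Z)$ is $\Sigma_n$-definable.

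Enumerate the $\Sigma_n$ definitions $Q_e(x)$ of subsets of $\mathbb N$. The set $\{e:\neg Q_e(e)\}$ reduces to $\Pi_n(\mathbb Z)$ by duality, but it differs from every $Q_e$. Hence $\Pi_n(\mathbb Z)\not\le\Sigma_n(\mathbb Z)$. The other direction is dual. □

### A.2 The Encoding

Fix an instance. For a vertex set $S$ and a set $X$ of positions outside $S$, stop the game when it first leaves $S$, and let Verifier win there exactly at the positions in $X$. Write $\mathrm{Win}_S(X)$ for her winning positions in $S$. If the argument also contains positions inside $S$, we ignore them.

The *children* of a loop $C$ are the maximal loops inside $C$ whose winner differs from that of $C$. They are pairwise disjoint, because the union of two intersecting loops with the same winner is a loop with that winner.

We use the following immediate consequence of the definitions.

> **Enlargement.** If $B\lhd C$, and $B'\supseteq B$ and $C'\supseteq C$ are loops with the same respective winners and with $B'\subseteq C'$, then $B'\lhd C'$. Enlarging a loop without changing its winner also preserves being active and being robustly active.

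**Lemma A.3 (Decomposition).** *Let Verifier win the loop $C$. Define $F(X,Y)$ on the positions of a child $B$ as $\mathrm{Win}_B(X\cup Y)$. At every other vertex of $C$, define it by that vertex's right-hand side, evaluated on $X\cup Y$. Then $\mathrm{Win}_C(X)=\nu Y.F(X,Y)$. If Refuter wins $C$, the same holds with $\mu$.*

*Proof.* Let $Z=\mathrm{Win}_C(X)$. A winning strategy keeps the play in $Z$ for as long as it remains in $C$. Hence $Z\subseteq F(X,Z)$.

Conversely, suppose $Y\subseteq F(X,Y)$. From $Y$, Verifier plays in phases. In a child $B$, she follows a strategy witnessing $\mathrm{Win}_B(X\cup Y)$ until the play leaves $B$. Elsewhere, a phase is one move, in which she follows the true right-hand side. Each phase is either won by Verifier or ends in $Y$.

If there are infinitely many phases, the play does not eventually stay in one child. The vertices visited infinitely often then form a loop contained in no child, and Verifier wins that loop. Thus $Y\subseteq Z$. The second statement follows by duality. □

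**Lemma A.4 (Children that do not feed).** *Let Verifier win $C$, and let $B$ be a child that does not feed $C$. For $X$ outside $C$ and $Y$ inside $C$,*

$$\mathrm{Win}_B(X\cup Y)=G_B(X)\cap\mathrm{Safe}_B(X\cup Y).$$

*Here $G_B(X)=\mathrm{Win}_B(X\cup\top)$, where $\top$ is the set of all positions in $C$. The operator $\mathrm{Safe}_B$ is defined by the equations of $B$ with every fixed-point changed to $\nu$.*

*Proof.* The child $B$ has no $\exists$-vertex, and each of its $\vee$-vertices has exactly one edge into $C$. Let $\sigma$ be the strategy that moves into $X$ whenever possible, and otherwise takes that edge if it is enabled.

Consider any of the three games in the statement. When no move into $X$ is available, every move other than the edge into $C$ loses immediately. A $\sigma$-play from a winning position therefore agrees with a winning strategy unless it ends by moving into $X$. So $\sigma$ wins each of the three games from all of its winning positions.

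A play is won for $\mathrm{Win}_B(X\cup Y)$ exactly when it is won in both other games. Since the same strategy serves in all three, the identity follows. □

**Proof of Theorem 4.3.** We prove the following claim and its dual simultaneously, for all $n\ge1$, by induction on $|C|$.

> If the loop $C$ contains no Verifier tower of height $n$, then $\mathrm{Win}_C$ is a $\Sigma_n$ operator.

*Case 1: Refuter wins $C$.* The operators of its children are $\Sigma_n$ by induction. Lemma A.3 and closure under least fixed-points give the claim.

In the remaining cases Verifier wins $C$. In Lemma A.3, rewrite each non-feeding child $B$ using Lemma A.4. The operator $G_B$ is $\Sigma_n$ by induction. It does not depend on $Y$, so we may treat its value as a parameter of $\nu Y.F$ and compose with $G_B$ afterwards.

*Case 2: Verifier wins $C$ and $n\ge2$.* A feeding child $B$ contains no Refuter tower of height $n-1$. Otherwise, we could enlarge the last loop of that tower to $B$ and append $C$, obtaining a Verifier tower of height $n$. By induction, $\mathrm{Win}_B$ is therefore $\Pi_{n-1}$.

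The operators $\mathrm{Safe}_B$ are $\Pi_1$. Hence $\nu Y.F$ is $\Pi_{n-1}$ in the parameters $X$ and $G_B(X)$. Composing with the operators $G_B$ gives a $\Sigma_n$ operator.

*Case 3: Verifier wins $C$ and $n=1$.* The loop $C$ is not active, so it has no $\exists$-vertex and no feeding child. Thus $\nu Y.F$ is given by $\nu$-equations in which no call lies under an existential quantifier.

Let $\Phi$ be the simultaneous operator of these equations. Finite disjunction, conjunction, substitution of terms, and universal quantification all commute with intersections of descending sequences. Hence $\nu\Phi=\bigcap_{k\in\mathbb N}\Phi^k(\top)$. For each equation $U(\bar x)=_\nu\varphi_U$, introduce

$$U'(k,\bar x)=_\mu k=0\vee\exists k'.\,(k=k'+1\wedge\varphi'_U),$$

where $\varphi'_U$ replaces each call $V(\bar t)$ to a predicate of these equations by $V'(k',\bar t)$. Parameters are unchanged. Induction on $k$ shows that the new predicates define $\Phi^k(\top)$. Therefore $U(\bar x)$ is equivalent to $\forall k.\,U'(k,\bar x)$, which is $\Sigma_1$ by Lemma A.1. Composing with the operators $G_B$ proves the claim.

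To translate the whole instance, compose the operators of its strongly connected components in topological order. A vertex on no loop contributes a first-order operator.

It remains to bound the size. The maximal loops, their children, and their further descendants form a forest. This forest has at most as many nodes as $H$ has vertices, since a vertex of least priority in a loop lies in none of its children. Each node is processed once and adds a constant number of copies of its own equations and of the fixed definitions from Lemma A.1. The systems produced for its children are not copied. The forest and the feeding relation are computable in polynomial time, as the next proof shows, so the translation takes polynomial time. □

**Proof of Proposition 4.9.** To find the children of $C$, delete its vertices of least priority and compute the maximal loops that remain. Keep those whose winner differs from that of $C$, and repeat the deletion inside the others. This computes the forest in polynomial time.

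Every tower enlarges to a path in the forest. The smallest forest loop containing its last loop has the same winner as that loop. The preceding loop then lies in a child, and so on. Activity and robust activity can likewise be tested using only children as feeding loops.

The greatest height $h(C)$ of a tower ending in a forest loop $C$ is therefore the maximum of $0$, of $1$ if $C$ is active, and of $1+h(B)$ over feeding children with $h(B)\ge1$. The same recurrence with robust activity handles robust towers. Deleting the first loop of a tower leaves a tower and preserves robustness, so all heights from $1$ to $h(C)$ occur. The remaining conditions are reachability tests on $H$ and inspections of the forest. □

### A.3 Simulating Games inside a Tower

Let $C_1\lhd\cdots\lhd C_n$ be a tower. By duality, assume that Verifier wins $C_1$, so that she wins $C_j$ exactly when $j$ is odd.

Let $G$ be a computable parity game on $\mathbb N$ with *colors* $1,\dots,n$. Verifier wins an infinite play if the greatest color seen infinitely often is odd, and a player who cannot move loses. After reversing priorities, the disjoint union of the games of all integer $\Pi_n$ queries is such a game when $n$ is odd. The same holds for $\Sigma_n$ queries when $n$ is even. It therefore suffices to simulate $G$.

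The difficulty is that the tower may give Refuter no choice within $C_1$. We first remove those choices by having Verifier announce her strategy, a standard device from the normal form for $\Sigma^1_1$ relations.

Let $p$ be a position and $s=s_0\dots s_{k-1}$ a sequence of numbers. An *$s$-path* from $p$ is a path $p=q_0,\dots,q_m$ in $G$, with $m\ge0$, such that

- every $q_i$ is less than $k$;
- $q_{i+1}=s_{q_i}$ whenever $i<m$ and Verifier owns $q_i$; and
- $q_1,\dots,q_{m-1}$ have color 1.

If $m\ge1$ and $q_m$ has color at least 2, the path is an *exit path* and $q_m$ is an *exit* of $(p,s)$. The pair $(p,s)$ is *bad* if some $s$-path that is not an exit path ends at a Verifier position $q$ for which $s_q$ is not a legal move. Badness and the finite set of exits are computable by search in a finite graph.

Define a game $G'$ that starts at $(p_0,\varepsilon)$ and proceeds in rounds. In a round at $(p,s)$, Verifier appends a number to $s$ and loses if the result is bad. The exits are then offered to Refuter one at a time. If he accepts an exit $q$, the round has the color of $q$ and play continues at $(q,\varepsilon)$. If he declines all exits, the round has color 1. Infinite plays are judged by the colors of their rounds.

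**Lemma A.5 (Announcing a strategy).** *Verifier wins $G'$ if and only if she wins $G$ from $p_0$.*

*Proof.* Suppose that she wins $G$, and let $\sigma$ be a positional strategy that wins from all her winning positions. In $G'$, she chooses $s_k=\sigma(k)$, using 0 where $\sigma$ is undefined. Every $s$-path stays in her winning region, so no pair is bad. If Refuter accepts finitely many exits, she wins by color 1. Otherwise, the accepted exit paths concatenate to a $\sigma$-play with the same greatest recurring color, and she wins again.

Conversely, fix a winning strategy in $G'$. At a history ending in $(p,\varepsilon)$, let $s$ be the infinite sequence that she would announce if every offer were declined. No prefix of $s$ is bad. In $G$, she plays $s_q$ at each of her positions $q$, until a move reaches a position of color at least 2. Her moves are legal, since an illegal move would make a long enough prefix bad.

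If a position $q$ of color at least 2 is reached, it is an exit for some prefix of $s$. Extend the history in $G'$ by declining offers until $q$ is offered, accept $q$, and repeat from $(q,\varepsilon)$. If this happens finitely often, then either Refuter gets stuck in $G$ or the play eventually has only color 1. Otherwise, the plays in $G$ and $G'$ have the same greatest recurring color. Verifier wins in every case. □

We now implement $G'$ in $H$. An instance can store a program counter in Boolean variables and use it to *steer* the play along any finite walk. At a non-quantifier vertex, it enables only the desired edge. At a quantifier vertex, it takes $\tau$ to be the graph of the desired update. It can also end the play in favor of either player. A *tour* of a loop is a steered closed walk inside the loop that visits all its vertices.

Say that the instance can *compute in* a loop $D$ if, during a finite walk inside $D$, it can apply any total computable function to its number registers and branch on the result. Over $\mathbb Z$ this is possible in every loop: circle the loop and execute one instruction of a counter machine per move.

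**Lemma A.6 (Simulation).** *Suppose that the instance can compute in $C_1$. If $C_1$ has no $\exists$-vertex, suppose also that it can compute in some $C_0\lhd C_1$. Then one can construct an instance of $H$ that is valid exactly when Verifier wins $G'$.*

*Proof.* Steer from the root to $C_1$. Store the current pair $(p,s)$ in registers. Begin each round with a tour of $C_1$, and compute badness and exits in $C_1$. Two kinds of choice remain.

*Verifier chooses a number.* If $C_1$ has an $\exists$-vertex, she chooses the number there. Otherwise, $C_0$ contains a $\vee$-vertex $v$ with an edge $e$ into $C_0$ and a different edge $e'$ into $C_1$. Reset a counter and steer to $v$. If she takes $e$, increment the counter in $C_0$, tour $C_0$, and return to $v$. If she takes $e'$, the counter is her chosen number. Taking $e$ forever loses, because Refuter wins $C_0$.

*Refuter answers an offer.* Offers occur only when $n\ge2$. Since $C_1\lhd C_2$, some Refuter vertex $w\in C_1$ forks in $C_2$. If $w$ is a $\forall$-vertex, he answers by choosing a bit. Otherwise, he declines along an edge into $C_1$ and accepts along a different edge into $C_2$. After he accepts an exit of color $j\ge2$, the play is in $C_2\subseteq C_j$. Tour $C_j$ and return to $C_1$ inside $C_j$.

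A round of color $j$ visits exactly the vertices of $C_j$. In a play with infinitely many rounds, the vertices visited infinitely often therefore form $C_j$, where $j$ is the greatest recurring color. Verifier wins this loop exactly when $j$ is odd. Thus a winning strategy for either player in $G'$ gives one in the instance. □

**Proof of Theorem 4.4.** Lemmas A.5 and A.6 give the two hardness statements. The game $G$ is fixed, and its initial position can be placed in a register by the goal. Hence the equations do not depend on the input.

*(iv) and (iv′).* If the tower is absent, apply Theorem 4.3. If it is present, hardness and Lemma A.2 exclude the reduction.

*(iii).* Verification in the original SemGuS over $\mathbb Z$ is equivalent to $\mathrm{TA}$. In one direction, least solutions of Horn clauses are computably enumerable, so a specification translates into a sentence of arithmetic. In the other direction, use a grammar with one program $t$ and the rules

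$$\mathit{Sem}(t,x,0,0),\qquad \mathit{Sem}(t,x,y+1,z+x)\leftarrow\mathit{Sem}(t,x,y,z).$$

They define multiplication for $y\ge0$, so every arithmetic sentence can be written as a specification.

If $H$ has a tower, it has one of height 1. Then one of $\Sigma_1(\mathbb Z)$ and $\Pi_1(\mathbb Z)$ reduces to $\mathrm{Ver}_{\mathbb Z}(H)$. Since $\mathrm{TA}$ reduces to both, Lemma A.2 gives $\mathrm{Ver}_{\mathbb Z}(H)\not\le\mathrm{TA}$.

Suppose that $H$ has no tower. We show by induction on $|C|$ that arithmetic definitions of $X$ effectively give arithmetic definitions of $\mathrm{Win}_C(X)$. By duality, let Verifier win $C$. As in Case 3 above, $\mathrm{Win}_C(X)$ is defined by $\nu$-equations with no existential quantifier above a call. Their parameters $X$ and $G_B(X)$ are arithmetical by assumption and induction. The dual equations are Horn clauses with arithmetical constraints. Membership in their least solution is witnessed by a finite derivation tree, which arithmetic can describe. Composing over the components of $H$ gives $\mathrm{Ver}_{\mathbb Z}(H)\le\mathrm{TA}$.

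*(i).* If there is no loop, inline all equations. Otherwise, steer to a loop and run a given counter machine while repeatedly touring it. If the machine halts, end the play in favor of the player who does not win the loop. This reduces the halting problem to $\mathrm{Ver}_{\mathbb Z}(H)$ if Refuter wins the loop, and reduces its complement otherwise. First-order validity over $\mathbb Z$ is decidable, so no reduction to it exists.

*(ii).* Unsatisfiability of CHCs over $\mathbb Z$ is computably enumerable, so the halting problem does not reduce to CHC satisfiability. By the construction in (i), a loop won by Refuter therefore excludes a reduction. So does an $\exists$-vertex that can reach a loop. There Verifier chooses a bound $k$, and she wins exactly when the machine, simulated in the loop, halts within $k$ steps.

Suppose that neither obstruction occurs. Inline the vertices that cannot reach a loop. The remaining vertices include no $\exists$-vertex. Verifier wins every infinite play, so all remaining equations may be changed to $\nu$. Their duals are $\mu$-equations with no universal quantifier above a call, and hence are Horn clauses. Add the clause stating that the dual of the goal is false. The resulting CHCs are satisfiable exactly when the instance is valid. □

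**Proof of Theorem 4.6.** Represent numbers by tuples, using Lemma A.1. Every tuple represents a number, so Verifier can choose numbers at an $\exists$-vertex. To apply Lemma A.6 to a robust tower, we show how to compute in a powered loop $D$.

First, a mixed loop $K$ can settle any claim that is both $\Sigma_1$- and $\Pi_1$-definable. Choose the $\Pi_1$ definition if Verifier wins $K$, and the $\Sigma_1$ definition otherwise. Simulate its game inside $K$, making Verifier's choices at an $\exists$-vertex and Refuter's at a $\forall$-vertex, and touring $K$ after each simulated move. Infinite plays have the same winner in both games. Thus Verifier wins exactly when the claim holds.

Let $u\in D$ be a quantifier vertex of a player $P$, and let $w\in D$ be the opponent's vertex from Definition 4.5. To compute, steer to $u$. There $P$ proposes the new register contents and the Boolean results of the required tests, while the old contents are retained. Then steer to $w$, where the opponent either accepts or challenges.

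If $w$ is a quantifier vertex, the opponent answers with a bit, and $D$ is itself mixed. Otherwise, the opponent accepts along an edge into $D$ and challenges along a different edge to a wild vertex. In either case, a challenge can be followed by steering to a mixed loop. By Lemma A.1, both correctness and incorrectness of the proposal are $\Sigma_1$- and $\Pi_1$-definable. We can therefore finish the game in that loop so that $P$ wins exactly when the proposal was correct.

The winner of $G'$ now wins the instance by making correct proposals and challenging exactly the incorrect ones. That player wins every play containing a challenge. Every other play follows the simulation of Lemma A.6. This proves hardness.

If $M$ is computable, a reduction $\mathrm{Ver}_M(H)\le\Sigma_n(M)$ would give $\Pi_n(\mathbb Z)\le\Sigma_n(\mathbb Z)$ by (1), contradicting Lemma A.2. □

### A.4 The Structure $\mathcal W$

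Besides the Booleans, $\mathcal W$ has two sorts $U$ and $V$ and two relations $E,F\subseteq U\times V$. Each element has a rank $r(x)\in\mathbb N$, which is not part of the signature. We require

$$E(u,v)\Rightarrow r(v)<r(u),\qquad F(u,v)\Rightarrow r(v)\le r(u).\tag{2}$$

We also require the following *extension property*. For every finite set of elements, every sort and rank, and every pattern of edges to that set consistent with (2), some element outside the set has that sort, rank, and pattern.

Start with two unrelated elements of rank 0, one in each sort, and name them by constants. Enumerate the extension requirements fairly. Meet each with a fresh element that has no edges to earlier elements beyond those required. The resulting structure is computable.

The extension property gives

$$
\begin{aligned}
r(u)\ge j+1&\iff\exists v.\,(E(u,v)\wedge r(v)\ge j),\\
r(v)\ge j&\iff\forall u.\,(F(u,v)\Rightarrow r(u)\ge j).
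\end{aligned}
$$

By induction, each predicate $r(x)\ge j$ is first-order definable. These equivalences also show that the successive approximants of

$$X(u)=_\mu\forall v.\,\bigl(E(u,v)\Rightarrow\exists u'.\,(F(u',v)\wedge X(u'))\bigr)$$

are the sets $\{u:r(u)<j\}$. Adding $Y=_\mu\forall u.\,X(u)$ shows that $\mathcal W$ is transfinite.

An *$m$-literal* is an edge atom, an equality, a Boolean variable, or an atom $r(x)\ge j$ with $j\le m$, possibly negated. Let $\Phi_m$ consist of the positive Boolean combinations of $m$-literals and of *unnegated* atoms $r(u)\ge m+1$ with $u$ of sort $U$. We treat the two constants as additional variables.

**Lemma A.7 (Existential closure).** *Over $\mathcal W$, the class $\Phi_m$ is effectively closed under existential quantification.*

*Proof.* It suffices to eliminate $\exists y$ from a conjunction. Boolean variables are eliminated by substitution. The cases in which $y$ equals another variable are also handled by substitution, so assume that $y$ differs from all other variables.

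If the conjunction requires an edge between $y$ and $x$ and forbids an edge of the same relation between $y$ and $x'$, record the literal $x\ne x'$. The rank conditions on $y$ define an interval, and the conjunction is false if that interval is empty. Otherwise, by the extension property, it remains to express that some rank in the interval is consistent with the required edges.

Suppose $y$ has sort $U$. If the interval is unbounded, a large enough rank works. Otherwise, its maximum $j$ is at most $m-1$ and is the best choice. The conditions are $r(x)<j$ for required $E$-neighbors and $r(x)<j+1$ for required $F$-neighbors. Both are $m$-literals.

Suppose $y$ has sort $V$. The minimum $j$ of the interval is at most $m$ and is the best choice. The conditions are $r(x)\ge j+1$ for required $E$-neighbors and $r(x)\ge j$ for required $F$-neighbors. These neighbors have sort $U$, so both conditions belong to $\Phi_m$. □

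Formulas of $\Phi_m$ and their negations belong to $\Phi_{m+1}$. Thus every constraint is effectively equivalent to a formula in some $\Phi_m$, and the first-order theory of $\mathcal W$ is decidable.

**Lemma A.8 (Systems with one kind of quantifier).** *Consider a parameter-free system over $\mathcal W$ in which no call lies under a universal quantifier. Nested fixed-point iteration terminates on this system and computes first-order definitions of its predicates. The same holds if no call lies under an existential quantifier.*

*Proof.* Remove if-then-else terms by case distinctions, and choose $m$ so that all constraints and their negations are equivalent to formulas in $\Phi_m$. By Lemma A.7, substituting $\Phi_m$ formulas for the calls in a right-hand side gives another $\Phi_m$ formula.

There are finitely many $\Phi_m$-definable relations of each type, including the empty and full relations. By induction on the nesting, every monotone iteration stays among these relations and stabilizes at the required fixed-point. Stabilization is decidable. The second statement is dual. □

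Now fix an instance over $\mathcal W$. A strongly connected component of non-wild vertices is not mixed, and all its successors are non-wild. Applying Lemma A.8 from the bottom up gives first-order definitions of all predicates at non-wild vertices. Substitute these definitions. From now on, the parameters of $\mathrm{Win}_D$ concern only wild vertices.

**Lemma A.9 (Unpowered loops).** *If a loop $D$ of wild vertices is not powered, then $\mathrm{Win}_D$ is effectively a positive first-order operator. If $D$ has no $\exists$-vertex, its formula needs no existential quantifier above a call, and dually for $\forall$.*

*Proof.* Suppose first that $D$ has no quantifier vertex. The structure has no function symbols other than constants. Every state reached from $\bar x$ in $D$, or on leaving $D$, is therefore one of finitely many tuples $\theta(\bar x)$ built from entries of $\bar x$ and constants.

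The finite game on these symbolic states is determined by the truth values of finitely many constraints and exit atoms $X_v(\theta(\bar x))$. Its winner is monotone in the exit atoms. Solving it for each truth assignment gives a Boolean combination of constraints and exit atoms that is positive in the latter.

Otherwise, by duality, suppose that $D$ has an $\exists$-vertex. Since $D$ is not powered, it has no $\forall$-vertex, and each of its $\wedge$-vertices has only one edge to a wild vertex. Declare a Refuter position immediately won by him if he can move to a non-wild position that he wins, and delete his other moves to non-wild vertices. These changes are first-order definable and preserve the winner.

Refuter now has at most one move at every position of $D$. Hence

$$p\in\mathrm{Win}_D(X)\iff p\in\mathrm{Win}_D(\emptyset)\ \vee\ \exists q.\,(\mathit{Path}(p,q)\wedge q\in X),$$

where $\mathit{Path}(p,q)$ says that some play from $p$ first leaves $D$ at the wild position $q$. Both $\mathrm{Win}_D(\emptyset)$ and $\mathit{Path}$ are defined by parameter-free systems with no universal quantifier above a call. They are first-order by Lemma A.8. In the dual case, the resulting formula has only universal quantifiers above its calls. □

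**Proof of Theorem 4.7.** We have shown that $\mathcal W$ is computable and transfinite and that its first-order theory is decidable. Part 1 follows from Lemma A.8.

For part 2, if $H$ has no mixed loop, then no vertex is wild, and the goal has an effectively computable first-order equivalent. Conversely, a mixed loop is a robust tower of height 1. Theorem 4.6 then gives $\mathrm{TA}\le\mathrm{Ver}_{\mathcal W}(H)$, which excludes a reduction to a decidable problem.

For part 3, necessity is Theorem 4.6. For sufficiency, repeat the induction in the proof of Theorem 4.3 for loops of wild vertices, with robust towers in place of towers. If $C$ is not powered, Lemma A.9 proves the claim directly. Assume that $C$ is powered. Cases 1 and 2 are unchanged, because enlargement preserves robust towers.

In Case 3, the loop $C$ is powered but not robustly active. It therefore has no $\exists$-vertex, and all its feeding children are unpowered. Use Lemma A.9 for the feeding children and Lemma A.4 for the others. The result is again a system of $\nu$-equations with no existential quantifier above a call, so the counter construction applies. Composing over the components of $H$ gives a computable translation into $\Sigma_n(\mathcal W)$. □
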